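# A Rate–Distortion Law for Belief Update in Disjunctive Normal Form

Claude

*Autonomous unpublished manuscript*

## Abstract

The compositional update operator of Delgrande, Jin, and Pelletier takes formulas in disjunctive normal form (DNF) to a DNF of polynomial size, but it violates three of the Katsuno-Mendelzon (KM) postulates. We determine what small results cost an operator that obeys the postulates. Say that an operator over $n$ atoms *retains $k$ bits* if every outcome of changing one literal confines the previous world to a $2^{-k}$ fraction of all worlds. For fixed $\alpha>0$ and $k\le(1-\alpha)n$, every KM operator that retains $k$ bits needs $\Omega(2^k/n^2)$ terms to express the update of some literal by some DNF of polynomial size. Conversely, some such operator never needs more than $2^k$ terms beyond the conjunction of its inputs.

If an update by a literal may alter at most $\delta n$ atoms, for fixed $0<\delta<1/2$, then the best worst-case DNF size achievable by a KM operator is $2^{(1-H(\delta))n}$, up to factors polynomial in $n$ and the input size. The exponent is Shannon's rate–distortion function. Any exponent below one third of it remains a lower bound when results may be written in decomposable negation normal form. At $\delta=1/2$, polynomial size is attainable. These bounds use no complexity assumption. Finally, among pointwise, successful, consistency-preserving operators that update by terms in the usual way, we identify exactly which sets of postulates permit polynomial DNF size and, assuming $\mathrm P\ne\mathrm{NP}$, polynomial time.

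## 1. Introduction

An agent that keeps a description of a changing world has to bring that description up to date. Three things are commonly asked of the operator that does this. It should be rational, for which the usual standard is the list of postulates of Katsuno and Mendelzon (1992). It should preserve information, so that news of one changed fact does not erase what was known about the others. And its results should be small enough to store in a form that can be queried.

Delgrande, Jin, and Pelletier (2008) obtained the last two properties with their *compositional* operator, which recurses on the structure of the new formula. An update by a literal leaves all other atoms alone, and inputs in DNF yield a DNF of polynomial size. Three postulates fail, however, among them irrelevance of syntax. The authors recovered that postulate by passing to prime implicants, which may be exponentially numerous. They also showed that, for unrestricted formulas, every operator that treats conjunctions of literals in the usual way has superpolynomial results unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

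This leaves a question about the case in which their operator is efficient. Could a better operator keep DNF results small, obey the postulates, and still preserve a useful amount of information? Examining known operators cannot settle the matter. The postulates allow an arbitrary ordering of the alternatives to each world, and a designer might accept many side effects in return for efficiency. An operator that always preserved nine tenths of the atoms, for example, could be quite useful.

We answer this question quantitatively. Our main result concerns operators satisfying **U1**–**U5** and **U8**, and any level of retention up to $(1-\alpha)n$ bits, for fixed $\alpha>0$. In this range, *each bit that is guaranteed to survive a literal update doubles the worst-case DNF size*, and this is tight up to polynomial factors. The lower bound already holds for a knowledge base consisting of one literal and for a single update. It assumes no principle of minimal change, no symmetry, and no algorithm for the operator.

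Measuring side effects by Hamming distance turns this into a rate–distortion law. In particular, a KM operator with polynomial-size DNF results must sometimes answer a change in one atom by altering $n/2-O(\sqrt{n\log n})$ atoms. A random guess at the new world would do about as well. The threshold of one half persists for KM operators when results may be written in decomposable negation normal form (DNNF), a language that includes DNF and ordered binary decision diagrams.

We also locate the postulates responsible. Consider pointwise operators that satisfy **U1** and **U3** and treat terms in the usual way. For these, the obstacle to polynomial DNF size is precisely the combination of **U4** and **U5**. If $\mathrm P\ne\mathrm{NP}$, the postulates satisfied by compositional update form the unique maximal set compatible with polynomial time.

Section 2 gives background. Section 3 introduces our measures and the operators that attain the upper bounds. Section 4 states the lower bounds, and Section 5 classifies the postulates. Section 6 concludes, and all proofs of theorems appear in the Appendix.

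## 2. Background

### 2.1 Formal Preliminaries

We work with $n$ atoms. A *world* is a truth assignment, and $Mod(\mu)$ is the set of worlds satisfying $\mu$. We write $\vdash$ for entailment and $\leftrightarrow$ for logical equivalence. When a world is used as a formula, it stands for the conjunction of its literals. The complement of literal $l$ is $\bar l$.

A *term* is a formula built from literals and $\top$ using only $\wedge$. For a consistent term $t$, the world $\omega[t]$ is obtained from $\omega$ by making the literals of $t$ true. The length of $\mu$ is $|\mu|$, and the number of terms of a DNF $\mu$ is $\#\mu$.

The Hamming distance between worlds is $d(x,y)$, and $d_A(x,y)$ counts only the differences in the set of atoms $A$. The set $Ball(x,r)$ of worlds within distance $r$ of $x$ has size $V(r)$. Logarithms are to base 2, and $H$ is the binary entropy function. For integers $0\le r\le n/2$ we have the standard estimates

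$$2^{H(r/n)n}/(n+1)\ \le\ V(r)\ \le\ 2^{H(r/n)n}. \tag{1}$$

A *DNNF* is a circuit of $\wedge$- and $\vee$-gates over literals and constants, in which the inputs of each $\wedge$-gate mention disjoint sets of atoms (Darwiche, 2001). Its size is its number of gates and wires. Whether a DNNF entails a literal can be decided in polynomial time, and atoms can be forgotten in a DNNF without increasing its size.

### 2.2 Belief Update

An update operator maps a knowledge base $\psi$ and a formula $\mu$ to a formula $\psi\diamond\mu$. A *KM operator* is one satisfying the following postulates (Katsuno & Mendelzon, 1992).

**(U1)** $\psi\diamond\mu\vdash\mu$.

**(U2)** $\psi\vdash\mu$ implies $\psi\diamond\mu\leftrightarrow\psi$.

**(U3)** $\psi\diamond\mu$ is satisfiable whenever both $\psi$ and $\mu$ are.

**(U4)** Replacing $\psi$ and $\mu$ by equivalent formulas gives an equivalent result.

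**(U5)** $(\psi\diamond\mu)\wedge\phi\vdash\psi\diamond(\mu\wedge\phi)$.

**(U6)** $\psi\diamond\mu_1\vdash\mu_2$ and $\psi\diamond\mu_2\vdash\mu_1$ together imply $\psi\diamond\mu_1\leftrightarrow\psi\diamond\mu_2$.

**(U7)** For complete $\psi$, $(\psi\diamond\mu_1)\wedge(\psi\diamond\mu_2)\vdash\psi\diamond(\mu_1\vee\mu_2)$.

**(U8)** $(\psi_1\vee\psi_2)\diamond\mu\leftrightarrow(\psi_1\diamond\mu)\vee(\psi_2\diamond\mu)$.

For a world $\omega$, we identify $\omega\diamond\mu$ with its set of models, which we call *outcomes*. An operator is *pointwise* if

$$Mod(\psi\diamond\mu)=\bigcup_{\omega\models\psi}\omega\diamond\mu. \tag{2}$$

Pointwise operators satisfy **U8**. Conversely, **U2**, **U4**, and **U8** imply (2). From **U4** and **U5** we get

$$\text{if }\phi\vdash\mu,\ \ u\in\omega\diamond\mu,\ \text{ and }u\models\phi,\ \text{ then }u\in\omega\diamond\phi. \tag{3}$$

Suppose each world $\omega$ is assigned a partial order on worlds with least element $\omega$. Katsuno and Mendelzon showed that taking $\omega\diamond\mu$ to be the minimal models of $\mu$, and extending by (2), gives a KM operator.

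Following Delgrande et al. (2008), an operator is *sensible* if $Mod(\psi\diamond t)=\{\omega[t]\mid\omega\models\psi\}$ for every consistent term $t$. Their compositional operator $\diamond_c$ is pointwise, and for $\mu$ in DNF it is given by

$$\omega\diamond_c\mu=\{\omega[t]\mid t\text{ is a consistent term of }\mu\}.$$

It is sensible, satisfies **U1**, **U3**, **U5**, **U7**, and **U8**, and can be computed from DNF to DNF in polynomial time (their Theorems 11, 17, and 21 and accompanying algorithm).

### 2.3 Earlier Bounds

Most complexity results in this area treat one operator at a time. Eiter and Gottlob (1992) and Liberatore (2000) classified inference problems. Del Val (1992, 1993) gave syntactic procedures for specific operators on normal forms. Cadoli, Donini, Liberatore, and Schaerf (1999) proved size bounds for specific operators under complexity assumptions.

Two results are closer to ours in covering whole classes of operators. Nebel (1998) derived NP- and coNP-hardness of inference from basic revision postulates. Theorem 20 of Delgrande et al. (2008), described in the Introduction, covers all sensible operators. That theorem is conditional, requires perfect preservation of unmentioned atoms, and does not extend to DNF inputs.

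For representation languages, it is known that a small formula in conjunctive normal form (CNF) may need an exponentially large DNF (Miltersen, Radhakrishnan, & Wegener, 2005) or DNNF (Bova, Capelli, Mengel, & Slivovsky, 2014). We use the latter authors' method of exchanging certificates at a gate. Our additional difficulty is that the models of the CNF are displaced by an unknown operator before they have to be represented.

## 3. The Approach

### 3.1 Intuitions

Let $\chi$ be a CNF and $l$ a literal. Consider updating $\bar l$ by $l\vee\neg\chi$, which can be written as a DNF of about the same size as $\chi$. By **U2**, the worlds of $\bar l$ that falsify $\chi$ stay where they are. Those that satisfy $\chi$ must move. So the part of the result in which $l$ holds is an image of the models of $\chi$.

The operator could send these worlds elsewhere without making $l$ true. But it has to change some atom, and by **U5** its preferred changes remain preferred when fewer alternatives are available. Hence one literal $l$ works for a substantial fraction of all worlds.

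If outcomes carry $k$ bits about their origins, we can choose about $2^k$ worlds whose images can be told apart. A second CNF then switches about half of these images off. We choose it so that no term can collect many of the remaining images without including one that was switched off.

### 3.2 Retention and Radius

**Definition 1** *For a literal $l$ and a world $u$, let*
$$Pre_l(u)=\{x\mid x\not\models l\text{ and }u\in x\diamond l\}.$$
*The operator* retains $k$ bits at $\omega$ *if $|Pre_l(u)|\le2^{n-k}$ for every literal $l$ false in $\omega$ and every $u\in\omega\diamond l$.*

**Definition 2** *The* radius *of an operator is the largest $d(\omega,u)$ over all worlds $\omega$, literals $l$, and outcomes $u\in\omega\diamond l$.*

Both definitions concern only updates by a single literal. Retention places no restriction on how the surviving information is encoded.

**Example 1** *Every sensible operator has radius 1 and retains $n$ bits at every world. This includes $\diamond_c$ and the operators of Winslett (1988) and Forbus (1989).*

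**Example 2** *Suppose $k$ atoms are protected, meaning that none of them is changed by an update with a literal on a different atom. Then the operator retains $k$ bits at every world, whatever it does to the other atoms.*

**Example 3** *The operator returning $\psi$ when $\psi\vdash\mu$, and $\mu$ otherwise, is a KM operator with small results. It has radius $n$ and retains only one bit.*

If the radius is at most $r$, then $Pre_l(u)\subseteq Ball(u,r)$. Writing $\kappa(r)=2^n/V(r)$, we have:

**Observation 1** *An operator of radius at most $r$ retains $\log\kappa(r)$ bits at every world.*

### 3.3 Anchored Operators

One way to keep results small is to let a world that has to move remember only a summary of itself.

**Definition 3** *Let $f$ map worlds to worlds, and call its values* anchors. *Order the worlds, relative to $\omega$, by putting $\omega$ first and the rest in order of distance from $f(\omega)$, with ties broken lexicographically. The resulting KM operator is $\diamond_f$.*

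**Theorem 1** *If $f$ has $J$ anchors and $\psi,\mu$ are in DNF, then $\psi\diamond_f\mu$ has a DNF with at most $\#\psi\cdot\#\mu+J$ terms. Moreover:*

1. *For each integer $0\le k\le n$, some $\diamond_f$ with $2^k$ anchors retains $k$ bits at every world.*
2. *For each integer $1\le r\le n$, some $\diamond_f$ with at most $(n+1)^2\kappa(r)$ anchors has radius at most $r$.*

The anchors in the second part form a covering code, obtained by the usual random choice (see Cohen, Honkala, Litsyn, & Lobstein, 1997).

## 4. Analysis of the Size of an Update

### 4.1 Disjunctive Normal Form

Our main result is that anchored operators are essentially optimal.

**Theorem 2** *For every $0<\alpha<1$ there is a constant $a$ such that the following holds for all sufficiently large $n$. Let $\diamond$ satisfy **U1**–**U5** and **U8**. Suppose it retains $k\le(1-\alpha)n$ bits at a fraction $\beta$ of the worlds. Then there are a literal $l$ and a DNF $\mu$, with $l\vdash\mu$ and $|\mu|\le n^a$, such that every DNF for $\bar l\diamond\mu$ has at least*
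$$\frac{\beta\,2^k}{300\,n^2}$$
*terms. The same bound holds for $(\bar l\diamond\mu)\wedge l$.*

The constants do not depend on the operator. The factor $\beta$ shows that the bound survives even when retention is required at only a small fraction of the worlds.

In terms of the radius, Theorems 1 and 2 give the following.

**Theorem 3** *Fix $0<\delta_0<1/2$. There is a constant $a$ such that, for all sufficiently large $n$ and all integers $r$ with $\delta_0n\le r\le n/2$:*

1. *Every operator of radius at most $r$ satisfying **U1**–**U5** and **U8** needs at least $\kappa(r)/(300n^2)$ terms for the update of some literal by some DNF of length at most $n^a$.*
2. *Some KM operator of radius at most $r$ needs at most $\#\psi\cdot\#\mu+(n+1)^2\kappa(r)$ terms, for all DNFs $\psi$ and $\mu$.*

For $r=\lfloor\delta n\rfloor$, estimate (1) shows that $\kappa(r)$ equals $2^{(1-H(\delta))n}$ up to a polynomial factor. The quantity $1-H(\delta)$ is the number of bits per symbol needed to describe a uniform binary source with error rate $\delta$ (Shannon, 1959). Thus a KM operator that always preserves nine tenths of the atoms under literal updates needs about $2^{0.53n}$ terms.

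For asymptotic statements we consider *families* of operators, with one operator for each $n$. A family is *compact* if, for DNFs $\psi$ and $\mu$, the result always has a DNF of length polynomial in $n+|\psi|+|\mu|$.

**Corollary 1** *For every compact family satisfying **U1**–**U5** and **U8** there is a constant $c$ such that, for large $n$:*

1. *the operator retains $c\log n$ bits at less than a $1/n$ fraction of the worlds; and*
2. *its radius is at least $n/2-c\sqrt{n\log n}$.*

*Conversely, for every $c$ there are compact KM families that, for large $n$, retain $c\log n$ bits everywhere, and others that have radius at most $n/2-c\sqrt{n\log n}$.*

The first part says that at almost every world, some literal update has an outcome that could equally have come from an inverse-polynomial fraction of all worlds.

This separates update from revision. Dalal's (1988) revision operator satisfies **U1**–**U7**, if we stipulate that an inconsistent base stays inconsistent. It has radius 1. It is also compact: take the pairs of consistent terms of $\psi$ and $\mu$ with the fewest conflicting literals, and overwrite the first term by the second. So **U8**, the postulate characteristic of update, cannot be omitted from Theorem 2.

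### 4.2 Decomposable Circuits

DNNF can be exponentially more succinct than DNF, so one might hope to escape the lower bound by changing the output language. The threshold, however, stays at one half.

**Theorem 4** *Fix $0<\delta<1/2$ and $0<\rho_0<(1-H(\delta))/3$. There is a constant $a$ such that the following holds for all sufficiently large $n$. If $\diamond$ satisfies **U1**–**U6** and **U8** and has radius at most $\delta n$, then for some literal $l$ and some DNF $\mu$ with $|\mu|\le n^a$, every DNNF for $\bar l\diamond\mu$ has size at least $2^{\rho_0n}$.*

Since forgetting does not enlarge a DNNF, the bound also applies to circuits with auxiliary atoms whose projection onto the original atoms is the result. At radius $\lfloor n/2\rfloor$, in contrast, Theorem 1 gives a compact KM family.

## 5. Algorithms and Complexity

Anchored operators may have small results, but finding those results is another matter. A short argument shows that this difficulty is general.

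**Theorem 5** *Consider a family of pointwise operators satisfying **U1** and **U3**, with $\psi\diamond\mu\leftrightarrow\psi$ whenever $\mu$ is valid. If a DNNF for $\psi\diamond\mu$ can be computed from DNFs $\psi,\mu$ in time polynomial in $n+|\psi|+|\mu|$, then $\mathrm P=\mathrm{NP}$. In particular, this applies to every family of KM operators.*

So far we have kept the postulates and asked how much information must be lost. We now keep the information and ask which postulates must be lost. Call an operator *basic* if it is pointwise and sensible and satisfies **U1** and **U3**. Basic operators satisfy **U8**, which leaves five postulates to consider.

**Theorem 6** *Let $\Sigma\subseteq\{\mathbf{U2},\mathbf{U4},\mathbf{U5},\mathbf{U6},\mathbf{U7}\}$.*

1. *Some compact family of basic operators satisfies $\Sigma$ if and only if $\Sigma$ includes neither $\{\mathbf{U4},\mathbf{U5}\}$ nor $\{\mathbf{U5},\mathbf{U6}\}$.*
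2. *Assume $\mathrm P\ne\mathrm{NP}$. Some family of basic operators satisfying $\Sigma$ is computable from DNF to DNF in polynomial time if and only if $\Sigma\subseteq\{\mathbf{U5},\mathbf{U7}\}$.*

For basic operators **U6** implies **U4**, so the two obstacles in the first part are really one. The second part shows that, unless $\mathrm P=\mathrm{NP}$, no basic operator can regain even one of the three postulates lost by $\diamond_c$ and still run in polynomial time on DNF.

Herzig and Rifi (1999) recommended **U1**, **U3**, **U4**, and **U8**. For basic operators on DNF, that selection permits polynomial size but, unless $\mathrm P=\mathrm{NP}$, not polynomial time.

## 6. Conclusion

Under the KM postulates, retaining $k\le(1-\alpha)n$ bits through a literal update costs $2^k$ DNF terms in the worst case, up to polynomial factors. When side effects are limited to a fixed fraction of the atoms, the optimal exponent is the rate–distortion function. Compositional update avoids these bounds by giving up postulates. Among basic operators, and assuming $\mathrm P\ne\mathrm{NP}$, it gives up exactly those that a polynomial-time DNF algorithm must.

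Our lower bounds are worst-case bounds, and their update formulas grow polynomially with $n$. They do not apply to updates of bounded size or to results written as unrestricted formulas. For DNNF, the optimal exponent lies between $(1-H(\delta))/3$ and $1-H(\delta)$, and its value remains open.

## Appendix A. Proof of Theorems

**Proof 1.** If $\mu$ is unsatisfiable, so is the result. Otherwise, for each anchor $b$, let $u_b$ be the lexicographically first of the models of $\mu$ nearest to $b$. Then
$$Mod(\psi\diamond_f\mu)=Mod(\psi\wedge\mu)\cup\{u_{f(\omega)}\mid\omega\models\psi\wedge\neg\mu\}.$$
The first set needs at most $\#\psi\cdot\#\mu$ terms and the second at most $J$. Note also that $\omega\diamond_f l=\{f(\omega)[l]\}$ when $\omega\not\models l$.

For part 1, let $f$ keep the first $k$ atoms and make the others false. Given that $\omega\not\models l$, the world $f(\omega)[l]$ determines the first $k$ atoms of $\omega$. Hence $|Pre_l(u)|\le2^{n-k}$ for all $u$.

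For part 2, choose $\lceil n2^n/V(r-1)\rceil$ worlds independently and uniformly. A given world is farther than $r-1$ from all of them with probability at most $e^{-n}$. Since $2^ne^{-n}<1$, some choice leaves no such world. Let $f(\omega)$ be a nearest chosen world. Then $d(\omega,f(\omega)[l])\le r$. The bound on the number of anchors follows from $V(r)\le(n+1)V(r-1)$. □

The lower bounds rest on two lemmas. For an operator satisfying **U1**–**U5** and **U8**, put
$$N(\omega)=\omega\diamond\neg\omega,\qquad N_l(\omega)=N(\omega)\cap Mod(l).$$
By **U1** and **U3**, $N(\omega)$ is nonempty and omits $\omega$. Thus each of its members lies in $N_l(\omega)$ for some $l$ false in $\omega$. For such an $l$, (3) gives $N_l(\omega)\subseteq\omega\diamond l$.

**Lemma 1** *Let $\diamond$ satisfy **U1**–**U5** and **U8**. Let $C=Mod(\chi)$, let $\mu\leftrightarrow l\vee\neg\chi$, and let $W=Mod((\bar l\diamond\mu)\wedge l)$. Then $W$ is the union of the sets $W_c=(c\diamond\mu)\cap Mod(l)$ over $c\in C$ with $c\not\models l$. For each such $c$,*
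$$N_l(c)\subseteq W_c\subseteq c\diamond l.$$
*If **U6** also holds and $N(c)\cap C=\emptyset$, then $W_c=N_l(c)$.*

**Proof of Lemma 1.** A model of $\bar l$ outside $C$ satisfies $\mu$, so by **U2** it contributes nothing to $W$. With (2), this gives the union.

Let $c\in C$ falsify $l$. Then $l\vdash\mu\vdash\neg c$. Applying (3) to the first entailment gives $W_c\subseteq c\diamond l$. Applying it to the second gives $N_l(c)\subseteq W_c$.

If $N(c)\cap C=\emptyset$, then $c\diamond\neg c\vdash\mu$. Also $c\diamond\mu\vdash\neg c$ by **U1**. Hence **U6** gives $c\diamond\mu=N(c)$. □

Next we describe a random CNF. Fix $0<\alpha<1$ and $0<\gamma<1/2$ with $H(\gamma)\le\alpha/4$, and let $w=\lceil(4/\gamma)\log n\rceil$. Since $\gamma\le H(\gamma)$, we have
$$(1-\gamma)^w\le n^{-4},\qquad 2^{-\alpha w/2}\le n^{-2}.$$
A *random clause* has $w$ distinct, uniformly chosen atoms, with independent uniform signs. For real $0<m\le n$, a *random CNF with parameter $m$* is a conjunction of independent random clauses, whose number is Poisson with mean $m2^w\ln2$.

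Call the CNF *short* if it has at most $3n2^w$ clauses. Its length is then polynomial in $n$, with exponent depending only on $\gamma$. Call a set of worlds *separated* if all distances between its members exceed $\gamma n$.

**Lemma 2** *Let $C$ be the set of models of a random CNF with parameter $m$. For all sufficiently large $n$:*

1. *Each world lies in $C$ with probability $2^{-m}$, and the CNF is short with probability at least $1-4^{-n}$.*
2. *If $T$ is separated and $|T|\le4n$, then $\Pr[T\subseteq C]\le2^{1-m|T|}$.*
3. *Let $m\ge\alpha n$, let $x$ be a world, and let $B$ be a set of worlds. Given $x\in C$, the probability that $B\cup Ball(x,\gamma n)$ contains another member of $C$ is at most $1/4+2^{1-m}|B|$.*

**Proof of Lemma 2.** A world falsifies a random clause with probability $2^{-w}$. Two worlds at distance $j$ both falsify it with probability at most $2^{-w}(1-j/n)^w$. Let $p_T$ be the probability that some member of $T$ falsifies it. The Poisson distribution gives $\Pr[T\subseteq C]=2^{-m2^wp_T}$, and inclusion–exclusion gives
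$$2^wp_T\ \ge\ |T|-\sum_{\{x,y\}\subseteq T,\ x\ne y}\bigl(1-d(x,y)/n\bigr)^w. \tag{4}$$

The first claim of part 1 follows by taking $|T|=1$. If $M$ is the number of clauses, then $\mathbb E[2^M]=2^{m2^w}$, and Markov's inequality gives the second claim.

For part 2, the sum in (4) is at most $8n^2\cdot n^{-4}$, which is at most $1/m$ when $n\ge8$.

For part 3, let $d(x,y)=j\ge1$. We have $1-(1-j/n)^w\ge\frac12\min(jw/n,1)$. So (4) yields
$$\Pr[y\in C\mid x\in C]\ \le\ 2^{-\alpha jw/2}+2^{-\alpha n/2}\ \le\ n^{-2j}+2^{-\alpha n/2}.$$
Summing over $y\ne x$ in $Ball(x,\gamma n)$ gives at most $\sum_{j\ge1}n^{-j}+2^{-\alpha n/4}\le1/4$. By part 2, every world outside that ball has conditional probability at most $2^{1-m}$. □

**Proof 2.** If $\beta2^k\le300n^2$, take any literal $l$ and $\mu=l$. The result is satisfiable and entails $l$, so it needs a term. Assume then that $\beta2^k>300n^2$. Fix $\gamma$ as above, and put $m=n-k+3$. Then $\alpha n\le m\le n$.

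**STEP 1: Choosing the literal.** At each world $x$ where $k$ bits are retained, choose $g(x)\in N(x)$ and a literal true in $g(x)$ but false in $x$. Some literal $l$ is chosen for a set $G$ of at least $\beta2^n/(2n)$ worlds. For $x\in G$ we have $g(x)\in N_l(x)\subseteq x\diamond l$, and hence $|Pre_l(g(x))|\le2^{n-k}$.

**STEP 2: Making origins unique.** Draw a random CNF $\chi_0$ with parameter $m$ and model set $C_0$. Let $X$ consist of those $x\in G\cap C_0$ for which
$$Pre_l(g(x))\cup Ball(x,\gamma n)$$
contains no other member of $C_0$. This set $X$ is separated.

By Lemma 2(3), each $x\in G$ has $\Pr[x\in X\mid x\in C_0]\ge1/2$. Therefore
$$\mathbb E|X|\ge|G|2^{-m-1}\ge\beta2^k/(32n).$$
CNFs that are not short contribute at most $2^n4^{-n}$ to this expectation. So we can fix a short $\chi_0$ with $|X|\ge\beta2^k/(33n)$.

**STEP 3: Switching images off.** Up to equivalence there are $3^n$ consistent terms. For each of them let $X_t=\{x\in X\mid g(x)\models t\}$. Draw a random CNF $\chi_1$ with parameter 1 and model set $C_1$. Call $\chi_1$ *good* if it is short and
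$$X_t\subseteq C_1\ \text{ implies }\ |X_t|<4n\qquad\text{for every consistent term }t. \tag{5}$$
Apply Lemma 2(2) to $4n$ members of each $X_t$ that has so many. It follows that $\chi_1$ fails to be good with probability at most $4^{-n}+3^n2^{1-4n}\le3\cdot4^{-n}$. Since $\mathbb E|X\cap C_1|=|X|/2$, we can fix a good $\chi_1$ with $|X\cap C_1|\ge0.49|X|$.

**STEP 4: Counting terms.** Let $\mu$ be $l\vee\neg(\chi_0\wedge\chi_1)$, written in DNF by De Morgan's laws. Its length is at most $n^a$, where $a$ depends only on $\alpha$. Take $W$ as in Lemma 1, with $C=C_0\cap C_1$. We claim that for $x\in X$,
$$g(x)\in W\iff x\in C_1. \tag{6}$$
If $x\in C_1$, then $g(x)\in N_l(x)\subseteq W$. Conversely, if $g(x)\in W_c$, then $c\in C\cap Pre_l(g(x))$. The definition of $X$ forces $c=x$, so $x\in C_1$.

Consider a DNF for $W$. By (6), each of its consistent terms has $X_t\subseteq C_1$, and so $|X_t|<4n$ by (5). Again by (6), these sets cover $X\cap C_1$. The number of terms is therefore at least
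$$\frac{0.49|X|}{4n}\ \ge\ \frac{\beta2^k}{300n^2}.$$
A DNF for $\bar l\diamond\mu$ gives one for $W$ by conjoining $l$ to each term, so it obeys the same bound. □

**Proof 3.** By (1), $\log\kappa(r)\le(1-H(\delta_0)/2)n$ for large $n$. Part 1 follows from Observation 1 and Theorem 2, with $\alpha=H(\delta_0)/2$ and $\beta=1$. Part 2 is Theorem 1(2). □

**Proof of Corollary 1.** Apply Theorem 2 with $\alpha=1/2$. By compactness, the results considered there need at most $n^b$ terms, for some constant $b$. Taking $k=(b+4)\log n$ gives $\beta\le300/n^2<1/n$ for large $n$.

If the radius is $n/2-y$ with $y>0$, then Observation 1 and Hoeffding's inequality show that $2y^2/n$ bits are retained everywhere. Hence $2y^2/n<(b+4)\log n$.

For the converse statements use Theorem 1, with $k=\lceil c\log n\rceil$ and $r=\lfloor n/2-c\sqrt{n\log n}\rfloor$ respectively. In the latter case $\kappa(r)$ is polynomial, by (1) and the inequality $H(1/2-\epsilon)\ge1-4\epsilon^2$. □

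**Proof 4.** Put $R=1-H(\delta)$ and choose $\rho$ with $\rho_0<\rho<R/3$. Set
$$\eta=R/3-\rho,\qquad K=\lceil4/\eta\rceil,\qquad q=2^{-Rn/3},\qquad m=(1-\rho)n.$$
Take $\alpha=2/3$, so that $m\ge\alpha n$. Choose $\gamma>0$ small enough that $H(\gamma)\le\alpha/4$, $\delta+\gamma<1/2$, and $H(\delta+\gamma)<1-\rho$. Let $s=(\delta+\gamma)n$.

As in Proof 2, there are a literal $l$ and a set $G$ of at least $2^n/(2n)$ worlds $c$ with $c\not\models l$ and $N_l(c)\ne\emptyset$. This time, let $g(c)$ be a member of $N_l(c)$ that is *farthest* from $c$. The radius assumption gives $N(c)\subseteq Ball(c,\delta n)$.

For a set of atoms $A$ with complement $\bar A$, and for $c,c'\in G$, let $h_A(c,c')$ be the world agreeing with $g(c)$ on $A$ and with $g(c')$ on $\bar A$. We use two further notions.

- An *$A$-triple* is a triple of worlds $(c,c',z)$ with $c,c'\in G$ and $d(h_A(c,c'),z)\le\delta n$. There are at most $2^{(3-R)n}$ of them.
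- An *$A$-cap* with centre $u$ is a set $\{x\mid d_A(x,u)\le j\}$, where $0\le j\le n$ is an integer. It is *thin* if it has at most $q2^n$ members. Its size does not depend on its centre.

**STEP 1: Choosing the formula.** Draw a random CNF $\chi$ with parameter $m$ and model set $C$. Call $c\in G\cap C$ *isolated* if $Ball(c,s)\cup Ball(g(c),s)$ contains no other member of $C$. Given $c\in C$, Lemma 2(3) shows that $c\in G$ fails to be isolated with probability at most
$$1/4+4\cdot2^{H(\delta+\gamma)n-m}\le1/2.$$
So the expected number of isolated worlds is at least $2^{\rho n}/(4n)$.

We also require:

**(E1)** No thin cap contains a separated set of $K$ members of $C$.

**(E2)** For no $A$ are there $K$ $A$-triples whose $3K$ entries are distinct and form a separated subset of $C$.

There are at most $(n+1)4^n$ caps. By Lemma 2(2), **E1** fails with probability at most
$$(n+1)4^n(q2^n)^K2^{1-mK}=2(n+1)4^n2^{-\eta Kn}\le2(n+1)4^{-n}.$$
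Likewise, **E2** fails with probability at most
$$2^n\,2^{(3-R)nK}\,2^{1-3mK}=2^{n+1-3\eta Kn}\le2^{1-11n}.$$
Thus, with probability at least $1-2^{-n}$, the CNF is short and both conditions hold. There are never more than $2^n$ isolated worlds. Hence we can fix such a $\chi$ with at least $2^{\rho n}/(4n)-1$ isolated worlds.

Let $\mu$ be $l\vee\neg\chi$ in DNF, and use the notation of Lemma 1. Every $W_z$ lies in $Ball(z,\delta n)$. For isolated $c$ we have $N(c)\cap C=\emptyset$, and so $W_c=N_l(c)$. Consequently
$$g(c)\in W_c,\qquad d(u,c)\le d(g(c),c)\ \text{ for all }u\in W_c. \tag{7}$$

**STEP 2: Assigning worlds to gates.** Take a DNNF for $\bar l\diamond\mu$. Standard transformations, including smoothing, increase its size by at most a polynomial factor in $n$ and give it the following form (Darwiche, 2001). All leaves are literals, all other gates are binary, the inputs of each $\vee$-gate mention the same atoms, and the output mentions all atoms.

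Each model has a *certificate*. This is a tree containing the output, both inputs of each of its $\wedge$-gates, and one input of each of its $\vee$-gates, with all its leaves true in the model.

Let $v$ be a gate and $A$ the set of atoms below it. In a certificate through $v$, decomposability ensures that no leaf outside the subtree of $v$ mentions an atom of $A$. So if two models have certificates through $v$, we may exchange their subtrees at $v$. The world agreeing with the first model on $A$ and with the second on $\bar A$ is then also a model.

Fix an isolated $c$ and a certificate for $g(c)$. For a set of atoms $A$, let $\pi(A)$ be the fraction of worlds $x$ with $d_A(x,g(c))\le d_A(c,g(c))$. For disjoint sets, independence gives
$$\pi(A_1\cup A_2)\ge\pi(A_1)\pi(A_2).$$
The set of all atoms has $\pi\le2^{-Rn}=q^3$, whereas a single atom has $\pi\ge1/2>q$.

Choose a lowest gate $v$ of the certificate whose atom set $A$ has $\pi(A)\le q$. It cannot be a leaf or an $\vee$-gate. So it is an $\wedge$-gate whose two inputs have $\pi>q$. Hence $\pi(A)>q^2$, and $\pi(\bar A)\le q^3/\pi(A)<q$. Assign $c$ to $v$. We have shown:
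$$\text{$A$-caps of radius }d_A(c,g(c))\text{ and $\bar A$-caps of radius }d_{\bar A}(c,g(c))\text{ are thin.} \tag{8}$$

**STEP 3: Each gate receives few worlds.** Fix a gate with atom set $A$, and let $S$ be the set of isolated worlds assigned to it. It is separated. For $c,c'\in S$, the world $h_A(c,c')$ satisfies both the circuit and $l$, so it lies in $W$.

Choose a maximal family of $A$-triples whose entries are all distinct and form a separated subset $Z$ of $C$. By **E2**, $|Z|<3K$. Partition $S\setminus Z$ according to the vector
$$\bigl(d_A(g(c),z)\bigr)_{z\in Z}.$$
There are at most $(n+1)^{3K}$ classes. We show that each class $T$ has fewer than $2K$ members.

Suppose $|T|\ge2K$. Consider ordered pairs of distinct $c,c'\in T$, and write $h=h_A(c,c')$.

If $h\in W_c$, then (7) gives
$$d_A(g(c),c)+d_{\bar A}(g(c'),c)\ \le\ d_A(g(c),c)+d_{\bar A}(g(c),c).$$
By (8), $c$ then lies in the largest thin $\bar A$-cap centred at $g(c')$. For a given $c'$, **E1** allows at most $K-1$ such $c$. Symmetrically, for a given $c$, at most $K-1$ choices of $c'$ have $h\in W_{c'}$.

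Since $|T|(|T|-1)>2(K-1)|T|$, some pair has $h\notin W_c\cup W_{c'}$. For this pair, $h\in W_z$ for some $z\in C\setminus\{c,c'\}$. Thus $(c,c',z)$ is an $A$-triple.

By isolation, each of $c$ and $c'$ is farther than $\gamma n$ from every other member of $C$, including $z$ and the members of $Z$. Our family was maximal, so there must be a $z_0\in Z$ with $d(z,z_0)\le\gamma n$. Hence $d(h,z_0)\le s$. But $c$ and $c'$ belong to the same class, so
$$d(g(c'),z_0)=d_A(g(c),z_0)+d_{\bar A}(g(c'),z_0)=d(h,z_0)\le s.$$
As $z_0\in C\setminus\{c'\}$, this contradicts the isolation of $c'$.

It follows that $|S|\le3K+2K(n+1)^{3K}$, which is polynomial in $n$. Every isolated world is assigned to a gate. So the original DNNF has size at least $2^{\rho n}/n^{O(1)}$, and this exceeds $2^{\rho_0n}$ for large $n$. □

**Proof 5.** We claim that a satisfiable $\mu$ is valid if and only if $l\diamond\mu\vdash l$ for every literal $l$. If $\mu$ is valid, this holds by hypothesis. Otherwise take $\omega\not\models\mu$. By **U1** and **U3** there is a $u\in\omega\diamond\mu$ with $u\ne\omega$. Choose $l$ true in $\omega$ and false in $u$. By (2), $u\models l\diamond\mu$, so $l\diamond\mu\nvdash l$.

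Satisfiability of a DNF is easy to test. Hence $2n$ updates and entailment tests decide DNF validity, which is coNP-complete. KM operators meet the hypotheses by (2) and **U2**. □

**Proof 6.** For pointwise operators, **U1** and **U6** imply **U4**. Indeed, (2) gives invariance in the first argument, and by **U1** equivalent second arguments satisfy the premises of **U6**.

**Part 1, necessity.** It suffices to consider a basic $\diamond$ satisfying **U4** and **U5**. Define a pointwise operator by
$$\omega\diamond'\mu=\begin{cases}\{\omega\}&\text{if }\omega\models\mu,\\ \omega\diamond\mu&\text{otherwise.}\end{cases}$$
It satisfies **U1**–**U4** and **U8**. It also satisfies **U5**, which is immediate when $\omega\models\mu$ and inherited from $\diamond$ otherwise. It retains $n$ bits everywhere. So Theorem 2 gives a literal $l$ and a DNF $\mu$ of polynomial length, with $l\vdash\mu$, for which $(\bar l\diamond'\mu)\wedge l$ needs $2^{n/2}/(300n^2)$ terms.

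We show that this formula is equivalent to $(\bar l\diamond\mu)\wedge l$. The two could differ only if some $\omega\models\bar l\wedge\mu$ had an outcome $u\in\omega\diamond\mu$ satisfying $l$. By (3), $u\in\omega\diamond l$, so $u=\omega[l]$. Let $t$ be a term whose only models are $\omega$ and $\omega[l]$. Then $t\vdash\mu$, and (3) gives $u\in\omega\diamond t=\{\omega\}$, a contradiction. Hence the family is not compact.

**Part 1, sufficiency.** The maximal permitted sets are $\{\mathbf{U2},\mathbf{U5},\mathbf{U7}\}$ and $\{\mathbf{U2},\mathbf{U4},\mathbf{U6},\mathbf{U7}\}$. We give a pointwise operator for each. By (2), it is enough to check the postulates at single worlds.

For the first set, define
$$\omega\diamond_1\mu=\begin{cases}\{\omega\}&\text{if }\omega\models\mu,\\ \{\omega[\mu]\}&\text{if }\omega\not\models\mu\text{ and }\mu\text{ is syntactically a consistent term},\\ Mod(\mu)&\text{otherwise.}\end{cases}$$
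This operator is basic and satisfies **U2**.

- **U5:** Let $u\in\omega\diamond_1\mu$ satisfy $\phi$. If $\omega\models\mu$, then $u=\omega$, and we are done. Suppose $\omega\not\models\mu$. If $\mu\wedge\phi$ is a term, then $u=\omega[\mu]=\omega[\mu\wedge\phi]$. If it is not, all its models are outcomes.
- **U7:** If $\omega$ satisfies $\mu_1$ or $\mu_2$, the left side is contained in $\{\omega\}$, which is the right side. Otherwise the right side is $Mod(\mu_1\vee\mu_2)$.
- **Size:** For a consistent term $\mu$, the result is $\psi\diamond_c\mu$. For any other $\mu$, it is $\psi$ if $\psi\vdash\mu$, and $\mu$ otherwise.

For the second set, call a model of $\mu$ *least from $\omega$* if the set of atoms on which it differs from $\omega$ is contained in the corresponding set for every model of $\mu$. Let $\omega\diamond_2\mu$ consist of the least model if there is one, and be $Mod(\mu)$ otherwise. This operator is basic and satisfies **U2** and **U4**.

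- **U6:** Suppose $\omega\diamond_2\mu_1\subseteq Mod(\mu_2)$. If $\mu_1$ has a least model, that model is also least for $\mu_1\wedge\mu_2$. If not, then $\mu_1\leftrightarrow\mu_1\wedge\mu_2$. In both cases $\omega\diamond_2\mu_1=\omega\diamond_2(\mu_1\wedge\mu_2)$. The postulate follows by symmetry.
- **U7:** If $\mu_1\vee\mu_2$ has no least model, all its models are outcomes. If it has a least model $u$, then $u$ is least for one of the disjuncts, so the left side is contained in $\{u\}$.
- **Size:** For unsatisfiable $\mu$ the result is $\bot$. Otherwise let $b$ be the conjunction of the literals entailed by $\mu$. The atoms on which every model of $\mu$ differs from $\omega$ are exactly those changed in $\omega[b]$. So a least model exists just when $\omega[b]\models\mu$, and it is then $\omega[b]$. The result is therefore $\psi\diamond_c b$ if that formula entails $\mu$, and $\mu$ otherwise.

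**Part 2.** The operator $\diamond_c$ is basic, satisfies **U5** and **U7**, and is computable in polynomial time on DNF. Conversely, suppose a basic operator satisfies **U2**, **U4**, or **U6**. Then $\psi\diamond\mu\leftrightarrow\psi$ for valid $\mu$. This follows directly from **U2**, or else from **U4** together with $\psi\diamond\top\leftrightarrow\psi$. Theorem 5 now applies. □
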